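# Selecting Clusters of Multivariate Count Data via Cross-Validation in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to tune a clustering method is to refit each estimated cluster and score every held-out sample under the cluster that fits it best. This criterion is widely believed to favor too many clusters, yet it is used to tune Dirichlet-multinomial network fusion. We show that its validity is governed by the ratio of the dimension to the training size of a cluster. We consider a fixed number of increasingly separated clusters of comparable size, in a dimension that grows at most linearly with the sample size. The data are either spherical Gaussian vectors or Dirichlet-multinomial counts with bounded parameters and negative binomial totals. Suppose that a list of polynomially many partitions contains a sufficiently accurate one. If the candidate clusters come from a fixed subexponential family, such as the sparse cuts of a connected network, cross-validation selects a consistent partition when the ratio exceeds $8/\pi$, and this constant is sharp. For an arbitrary clustering algorithm, a ratio above $18/\pi$ suffices under a smooth prior on the parameters. For short lists, refitting on a random subsample extends the guarantee to all smaller ratios, and no prior is needed when the ratio tends to zero. The proofs treat the exact nonconcave likelihood and rest on a sharp inequality for Gaussian likelihood ratios.

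**Keywords:** Convex clustering; Dirichlet-multinomial distribution; Number of clusters; Overdispersion; Phase transition; Tuning parameter selection

## 1 Introduction

Most clustering methods return a list of partitions, indexed by the number of clusters or by a penalty parameter, and leave the user to pick one. In supervised learning such choices are made by cross-validation. Its direct analogue for clustering is to fit cluster centers on a training set and charge each test point for its distance to the nearest center. The textbook view is that this cannot work, because additional centers fill the space and lower the test error too (Hastie, Tibshirani, and Friedman, 2009, sec. 14.3.11).

A considerable literature has therefore developed substitutes. These include the held-out mixture likelihood (Smyth, 2000), prediction strength (Tibshirani and Walther, 2005), cross-validated stability (Wang, 2010), and Gabriel cross-validation, which holds out features as well as samples (Fu and Perry, 2020). The inadequacy of sample splitting for clustering is also one of the motivations for data thinning (Neufeld et al., 2024). For convex clustering, Tan and Witten (2015) proposed an extended Bayesian information criterion. Their error bounds, like those of Rosen and Xu (2026) for general graphs, concern a penalty level prescribed by theory and do not cover its selection from the data.

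Zhao, Zhang, and Lin (2023) introduced Dirichlet-multinomial network fusion (DMNet) for overdispersed counts observed on a network. Since no estimator of the degrees of freedom was available, they tuned it by the direct criterion above, with the Dirichlet-multinomial (DM) likelihood in place of distance. In their experiment the criterion found the major clusters. This observation conflicts with the textbook view, and we are not aware of a theory that accounts for it.

We show that the conflict is resolved by the dimension $p$. Splitting a true cluster lets a test point choose among several centers, but it also makes each center noisier. When $p$ is proportional to the training size $n_k$ of the cluster, the two effects have the same order. We compare them for spherical Gaussian data and for DM counts with bounded parameters and negative binomial totals. Throughout, there are finitely many clusters of comparable size with diverging separation, and the list has polynomial length and contains a sufficiently accurate partition. Consistency means that the fraction of misassigned samples tends to zero. There are three results.

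1. If the candidate clusters belong to a fixed family of subexponential size, cross-validation is consistent when every $p/n_k$ exceeds $8/\pi$. Below this value it prefers a blind bisection of the cluster to the truth.
2. If the parameters have a smooth prior, cross-validation is consistent for every clustering algorithm when every $p/n_k$ exceeds $18/\pi$. This covers DMNet on any network, with adaptive weights and with whichever local solution the optimizer returns.
3. For lists of length $O(\sqrt p)$, refitting the clusters on a random subsample of an explicit size extends the second result to all smaller ratios. When $p/n_k\to0$, no prior is needed, and $8/\pi$ is the sharp threshold over all algorithms for the ratio of $p$ to the subsampled cluster size.

That a smaller fitting sample can restore consistency is familiar from linear model selection (Shao, 1993). In clustering the gain from overfitting does not vanish with the sample size, and the transition occurs at a finite ratio.

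Section 2 sets out the models, the criterion, and the key inequality. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Dirichlet-Multinomial and Gaussian Models

The samples $\mathbf y_i$ are independent, and each belongs to one of $K$ clusters. In the *DM model*, a sample from cluster $k$ with parameter $\boldsymbol\alpha=\boldsymbol\alpha^{(k)}$ has independent coordinates with

$$P(y_j=y)=\frac{\Gamma(\alpha_j+y)}{\Gamma(\alpha_j)\,y!}\,q_k^y(1-q_k)^{\alpha_j},\qquad y=0,1,\dots. \tag{1}$$

Equivalently, the total $N=\sum_jy_j$ is negative binomial with parameters $\alpha_+=\sum_j\alpha_j$ and $q_k$, and given $N$ the sample has the DM density

$$f(\mathbf y;\boldsymbol\alpha)=\frac{N!\,\Gamma(\alpha_+)}{\Gamma(N+\alpha_+)}\prod_{j=1}^p\frac{\Gamma(y_j+\alpha_j)}{y_j!\,\Gamma(\alpha_j)}. \tag{2}$$

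Fitting and scoring use only (2). The parameter space is $\Omega=[\underline a,\bar a]^p$ for constants $0<\underline a<\bar a$.

In the *Gaussian model*, $f(\cdot;\boldsymbol\alpha)$ is the $N(\boldsymbol\alpha,\mathbf I_p)$ density and $\Omega=\mathbb R^p$. Any other common variance reduces to this case by scaling and need not be known.

### 2.2 Cross-Validation with Refitting

The samples are divided, without reference to their values, into a training set $S$ of size $n$ and a test set $T$. Let $S_k$ and $T_k$ be the parts belonging to cluster $k$, let $n_k=|S_k|$, and write $\mathcal P^*=\{S_1,\dots,S_K\}$.

A clustering algorithm produces a list $\mathcal L$ of partitions of $S$, whose sets we call blocks. The list may be any function of the training samples and of side information such as a network. We treat the cluster memberships and the side information as nonrandom. A partition may have any number of blocks.

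Each block $B$ is refitted by

$$\widehat{\boldsymbol\alpha}_B\in\arg\max_{\boldsymbol\beta\in\Omega}\sum_{i\in B}\log f(\mathbf y_i;\boldsymbol\beta), \tag{3}$$

with ties broken by a fixed rule. The selected partition $\widehat{\mathcal P}$ minimizes over $\mathcal L$ the criterion

$$\mathrm{CV}(\mathcal P)=-\frac1{|T|}\sum_{i\in T}\max_{B\in\mathcal P}\log f(\mathbf y_i;\widehat{\boldsymbol\alpha}_B). \tag{4}$$

In the DM model this is one fold of criterion (17) of Zhao, Zhang, and Lin (2023), with the refit confined to a box. In the Gaussian model it is equivalent to the held-out $K$-means loss.

We also consider *subsampled refitting* at rate $\vartheta\in(0,1]$. The list is computed from all of $S$. Each training sample then enters a set $S'$ independently with probability $\vartheta$, and $B$ is replaced by $B\cap S'$ in (3). Blocks that miss $S'$ are dropped.

Accuracy is measured by

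$$\mathrm{err}(\mathcal P)=1-\max\frac1n\sum_{k=1}^K|B_k\cap S_k|,$$

where the maximum is over disjoint $B_1,\dots,B_K\in\mathcal P\cup\{\emptyset\}$.

### 2.3 A Likelihood Ratio Inequality

A heuristic calculation shows where the threshold comes from. Put $\gamma=p/n_k$, and let a block consist of a fraction $t$ of $S_k$, chosen blindly. Its refit differs from that of $S_k$ by a vector of squared Fisher norm $r^2\approx\gamma(1-t)/t$. At a test point, the log-likelihood ratio of the two fits is then roughly $V=rZ-r^2/2$, with $Z$ standard normal. Two halves give $\pm\sqrt\gamma Z-\gamma/2$. The better of the two has mean $\sqrt{2\gamma/\pi}-\gamma/2$, which changes sign at $\gamma=8/\pi$.

It remains to rule out splits into any number of unequal, dependent pieces. The next lemma does this. The extra variable $Y$ accommodates splits based on a few individual words, for which the Gaussian approximation fails.

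**Lemma 1.** *Let $Z$ be standard normal and let $Y$ be independent of $Z$ with $Ee^Y\le1$. Then for every $r\ge0$,*

$$E\left(Y+rZ-\frac{r^2}2+\frac4\pi\right)_+\le\frac{4/\pi}{1+\pi r^2/8}. \tag{5}$$

*For $Y=0$, equality holds at $r=0$ and at $r^2=8/\pi$.*

We combine (5) with the bound of Lai and Robbins (1976),

$$\max_BV_B\le-\frac4\pi+\sum_B\left(V_B+\frac4\pi\right)_+, \tag{6}$$

which needs no information about the dependence among the $V_B$. If $r^2\ge(8/\pi)(1-t)/t$, the right side of (5) is at most $4t/\pi$. The fractions $t$ sum to one, so no split has a positive expected gain.

## 3 Theory

All limits are taken as $p\to\infty$. The results hold in both models, and $\|\cdot\|$ is the Euclidean norm.

**Condition 1.** *The number $K$ is fixed. In the DM model, the $q_k$ are nonrandom and lie in a fixed compact subset of $(0,1)$, and the $\alpha_j^{(k)}$ lie in a fixed compact subset of $(\underline a,\bar a)$.*

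**Condition 2.** *There are constants $c,C>0$ such that $n_k\ge cn$ and $|T_k|\ge c|T|$ for all $k$, $\min(n,|T|)\ge cp$, and $|\mathcal L|\le p^C$.*

Let $\mathbf b_{kl}$ be the mean of the score $\nabla\log f(\mathbf y;\boldsymbol\alpha^{(k)})$ when $\mathbf y$ comes from cluster $l$. The next condition prevents a mixture of other clusters from imitating cluster $k$. It is void when $K=1$.

**Condition 3.** *For each $k$, the distance from the origin to the convex hull of $\{\mathbf b_{kl}:l\ne k\}$ tends to infinity.*

The divergence may be arbitrarily slow. In the Gaussian model, $\mathbf b_{kl}=\boldsymbol\alpha^{(l)}-\boldsymbol\alpha^{(k)}$. In the DM model with a common $q_k$ and $\|\boldsymbol\alpha^{(l)}-\boldsymbol\alpha^{(k)}\|_\infty\to0$, the same holds to first order after multiplying by the Fisher information, which is well conditioned by Lemma 2. We write $\Delta=1+\max_{k,l}\|\boldsymbol\alpha^{(k)}-\boldsymbol\alpha^{(l)}\|$.

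Our first theorem concerns lists whose freedom is limited, for example by a network.

**Condition 4.** *With probability tending to one, all blocks of all partitions in $\mathcal L$ belong to a nonrandom family $\mathcal B$ with $\log|\mathcal B|=o(n)$.*

**Theorem 1.** *Assume Conditions 1–4 and $n=O(p)$, and put $\gamma_k=p/n_k$.*

*(a) If $\liminf\gamma_k>8/\pi$ for every $k$, there is a constant $c>0$ such that, uniformly over $\mathcal P\in\mathcal L$,*

$$\mathrm{CV}(\mathcal P)-\mathrm{CV}(\mathcal P^*)\ge c\,\mathrm{err}(\mathcal P)-o_P(1). \tag{7}$$

*If also*

$$\min_{\mathcal P\in\mathcal L}\mathrm{err}(\mathcal P)=o_P(1/\Delta), \tag{8}$$

*then $\mathrm{err}(\widehat{\mathcal P})\to0$ in probability.*

*(b) Suppose that $\limsup\gamma_k<8/\pi$ for some $k$. Let $\mathcal P^\dagger$ be obtained from $\mathcal P^*$ by dividing $S_k$ into two nonrandom parts of sizes $\{1/2+o(1)\}n_k$. Then*

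$$\mathrm{CV}(\mathcal P^\dagger)-\mathrm{CV}(\mathcal P^*)=\frac{|T_k|}{|T|}\left(\frac{\gamma_k}2-\sqrt{\frac{2\gamma_k}\pi}\right)+o_P(1). \tag{9}$$

*If $\mathcal P^\dagger\in\mathcal L$, then $\mathrm{err}(\widehat{\mathcal P})$ exceeds a positive constant with probability tending to one, even when $\mathcal P^*\in\mathcal L$.*

Consistency implies that, for every small fixed $\varepsilon>0$, the selected partition has exactly $K$ blocks of size at least $\varepsilon n$ with probability tending to one. Part (a) carries over to a fixed number of folds. If one tuning parameter value satisfies (8) in all folds, then adding (7) across folds shows that the selected value is consistent in each of them.

Networks give two natural instances of Condition 4.

- Suppose that the network has $o(n)$ connected components. A set is determined by the edges it cuts in a spanning forest and by one bit per component. Hence only $e^{o(n)}$ sets cut $o(n)$ edges.
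- Let $\lambda_{h+1}>0$ be the $(h+1)$th smallest Laplacian eigenvalue, where $h=o(n)$. If a set has cut weight $o(n\lambda_{h+1})$, its indicator lies within $o(\sqrt n)$ of a fixed $h$-dimensional subspace. A covering argument again gives $e^{o(n)}$ sets.

All sets of size $o(n)$ may be added to either family. Membership can be checked from the network, so the condition can be enforced by discarding candidates.

Without Condition 4, an algorithm may search through exponentially many splits. The class of all algorithms even includes those with the true parameters built in. We exclude this by making the parameters slightly uncertain.

**Condition 5.** *The vector $(\boldsymbol\alpha^{(1)},\dots,\boldsymbol\alpha^{(K)})$ is drawn from a continuously differentiable, compactly supported density $\nu$ with $\int\|\nabla\nu\|=o(n)$. Condition 1 holds on its support, and Condition 3 is understood to hold in probability.*

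For example, add independent perturbations $\tau u_j^{(k)}$ to fixed parameters, where the $u_j^{(k)}$ have a common smooth, compactly supported density with finite Fisher information. Then $\int\|\nabla\nu\|=O(\sqrt p/\tau)$. When $p\asymp n$, it is enough that $\tau\gg n^{-1/2}$, which is just above the sampling error of one coordinate. The algorithm may know $\nu$.

**Theorem 2.** *Assume Conditions 1–3 and 5. If $\liminf p/n_k>18/\pi$ for every $k$, then the conclusions of Theorem 1(a) hold for every clustering algorithm.*

Many datasets have clusters that are too large for these thresholds. With five folds, the ratio of $p$ to the average class size is about 1.0 for the CiteSeer data and 1.3 for the Cora data analyzed by Zhao, Zhang, and Lin (2023). Subsampled refitting is designed for this situation.

**Theorem 3.** *Assume Conditions 1–3 and $|\mathcal L|=O(\sqrt p)$, and assume either Condition 5 or $p/n\to0$. Use subsampled refitting with $\vartheta n\asymp p$, and put $\gamma_k=(1-\vartheta)p/(\vartheta n_k)$.*

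*(a) If $\liminf\gamma_k>8/\pi$ for every $k$, then the conclusions of Theorem 1(a) hold for every clustering algorithm. In particular, they hold for*

$$\vartheta=\frac p{p+3n}.$$

*(b) If $p/n\to0$ and $\limsup\gamma_k<8/\pi$ for some $k$, then the conclusions of Theorem 1(b) hold.*

The displayed rate gives $\gamma_k=3n/n_k\ge3$. It requires no knowledge of $K$, the cluster sizes, or the overdispersion. The clustering algorithm still uses the whole training sample and its network.

## 4 Discussion

Under our conditions, scoring held-out samples by their best-fitting cluster is a valid selection rule once the refitted parameters are noisy enough. The critical noise level is the same for Gaussian vectors and for overdispersed counts, and it can be reached by subsampling.

Several questions remain open. For arbitrary algorithms without subsampling, we place the threshold between $8/\pi$ and $18/\pi$ but do not determine it. Our notion of consistency allows minor clusters that hold a vanishing fraction of the samples. The theorems concern selection: whether a given algorithm offers a partition satisfying (8), or offers a harmful split below the threshold, is a separate matter. Finally, strongly varying totals, very rare words, and correlated features fall outside our models and may change the constants.

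## A Proofs

### A.1 Proof of Lemma 1

By continuity we may take $r>0$. Put $\gamma=8/\pi$, $\mu=(\gamma-r^2)/2$, $z=\mu/r$, $X=\mu+rZ$, and $F=EX_+$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*The case $Y=0$.* Let $Q,Q'$ be independent with density $xe^{-x^2/2}$ on $(0,\infty)$. Then $E(Z+z)_+=\varphi(z)Ee^{zQ}$, so

$$F(F-\mu)=EX_+\,EX_-=r^2\varphi(z)^2\,E\cosh\{z(Q-Q')\}.$$

The substitution $w=x(x+|u|)$ shows that $Q-Q'$ has density

$$e^{-u^2/2}\int_0^\infty\frac{we^{-w}}{\sqrt{u^2+4w}}\,dw.$$

Its ratio to $\varphi(u)$ decreases in $|u|$. Hence $|Q-Q'|$ is stochastically smaller than $|Z|$, and $E\cosh\{z(Q-Q')\}\le e^{z^2/2}$. Since $\gamma>2$,

$$F(F-\mu)\le\frac{r^2}{2\pi}e^{-z^2/2}\le\frac{r^2}{2\pi(1+z^2/\gamma)}.$$

The right side of (5) is $F_0=\gamma^2/\{2(\gamma+r^2)\}$, and $F_0-\mu=r^4/\{2(\gamma+r^2)\}$. Using $(\gamma+r^2)^2=4r^2(\gamma+z^2)$ and $\gamma/16=1/(2\pi)$, we find that the last bound equals $F_0(F_0-\mu)$. The function $x(x-\mu)$ increases on $x\ge\max(0,\mu)$, so $F\le F_0$. The equality cases follow by substitution.

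*General $Y$.* The functions $x\mapsto E(X+x)_+$ and $x\mapsto E(X+x)_+^2$ are convolutions of log-concave functions and hence log-concave. The first therefore satisfies $E(X+x)_+\le Fe^{x/M}$, where $M=E(X\mid X>0)$. If $M\ge1$, Jensen's inequality gives $E(X+Y)_+\le F\,Ee^{Y/M}\le F$. We verify that $M\ge1$ in three ranges.

For $r\le0.7$, we have $M\ge\mu>1$.

For $r\ge1.3$, integration by parts gives $E(X^2\mid X>0)=\mu M+r^2$. Log-concavity of the second function bounds this quantity by $2M^2$. Thus $M$ is at least the positive root of $2x^2-\mu x-r^2$. That root exceeds one because $\mu+r^2>2$.

For $0.7\le r\le1.3$, we have $z>0$ and $M=r\{z+\varphi(z)/\Phi(z)\}$. The function in braces is convex (Sampford, 1953), and its tangent at $z=1$ lies above $0.62z+0.65$ for $z\ge0$. So $M\ge0.62(4/\pi-r^2/2)+0.65r$. This concave function of $r$ exceeds 1.09 at both endpoints. ∎

### A.2 Auxiliary Lemmas

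In this subsection Conditions 1–3 hold, $n\asymp p$, and the parameters are nonrandom. The bounds are uniform over parameter sequences satisfying the conditions, so they also apply under Condition 5 after conditioning. By discarding an event of arbitrarily small probability, we may treat $O_P(1)$ quantities as bounded. Vector remainders are measured in Euclidean norm.

Fix $k$, and write $\boldsymbol\alpha=\boldsymbol\alpha^{(k)}$ and $m=n_k$. An unindexed $\mathbf y$ is a fresh sample from cluster $k$. The subscript $+$ on a vector denotes the sum of its coordinates, and $\Pi_J$ sets the coordinates outside $J$ to zero. In the DM model put

$$g(y;x)=\log\Gamma(x+y)-\log\Gamma(x)+x\log(1-q_k).$$

Up to a term free of $\boldsymbol\beta$, the log of (2) is

$$\ell(\mathbf y;\boldsymbol\beta)=\sum_jg(y_j;\beta_j)-g(N;\beta_+).$$

Primes on $g$ denote derivatives in $x$. From $g'(y;x)=\sum_{0\le h<y}(x+h)^{-1}+\log(1-q_k)$ we get, for $x\ge\underline a$,

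$$\frac{I(y\ge1)}{x^2}\le-g''\le\frac Cx,\qquad|g'''|\le\frac C{x^2}. \tag{10}$$

Moreover, $g'$ and $g''$ are Lipschitz in $y$ with constants $1/x$ and $1/x^2$.

In the Gaussian model take $g(y;x)=-(y-x)^2/2$ and delete every term involving $N$. Then $g''=-1$, $g'''=0$, and $\Omega$ has no boundary. All arguments below apply with these simplifications.

Define

$$W_{\boldsymbol\delta}=\ell(\mathbf y;\boldsymbol\alpha+\boldsymbol\delta)-\ell(\mathbf y;\boldsymbol\alpha),\qquad\mathbf s=\nabla\ell(\mathbf y;\boldsymbol\alpha),$$

always with $\boldsymbol\alpha+\boldsymbol\delta\in\Omega$. The score $\mathbf s$ has mean zero and covariance

$$\mathbf H=\mathbf D-\iota\mathbf 1\mathbf 1^T.$$

Here $\mathbf D$ is diagonal with $D_j=-Eg''(y_j;\alpha_j)$, and $\iota=-Eg''(N;\alpha_+)\le C/p$. The variables $g'(y_j;\alpha_j)$ and $g'(N;\alpha_+)$ are negative binomial scores, with mean zero and variances $D_j$ and $\iota$. Write $\|\mathbf v\|_{\mathbf H}^2=\mathbf v^T\mathbf H\mathbf v$.

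If $|\Psi(\mathbf y)-\Psi(\widetilde{\mathbf y})|\le\sum_jc_j|y_j-\widetilde y_j|$, then Burkholder's inequality applied to the Doob martingale gives, under any cluster and for every $r\ge2$,

$$\|\Psi-E\Psi\|_{L^r}\le C_r\Big(\sum_jc_j^2\Big)^{1/2}. \tag{11}$$

In particular, for $x\asymp p$, the standard deviations of $g'(N;x)$ and $g''(N;x)$ are $O(p^{-1/2})$ and $O(p^{-3/2})$.

**Lemma 2.** *The operator norm of $\nabla^2\ell$ is bounded uniformly over $\mathbf y$ and $\Omega$. Moreover, $EW_{\boldsymbol\delta}\le-c\|\boldsymbol\delta\|^2$ and $c\mathbf I\preceq\mathbf H\preceq\mathbf D\preceq C\mathbf I$. After centering, $W_{\boldsymbol\delta}-W_{\boldsymbol\delta^*}$ has $L^r$ norm at most $C_r\|\boldsymbol\delta-\boldsymbol\delta^*\|$. For bounded $\boldsymbol\delta^*$,*

$$\|(W_{\boldsymbol\delta}-W_{\boldsymbol\delta^*}+4/\pi)_+\|_{L^r}\le C_r(1+\|\boldsymbol\delta\|)^{-4}. \tag{12}$$

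*Proof.* The Hessian bound follows from (10). The moment bound follows from (11) with $c_j=C(|\delta_j-\delta_j^*|+|\delta_+-\delta_+^*|/p)$.

In the Gaussian model, $EW_{\boldsymbol\delta}=-\|\boldsymbol\delta\|^2/2$. In the DM model, $-EW_{\boldsymbol\delta}$ is the Kullback–Leibler divergence between two DM laws, averaged over $N$. Pair the coordinates, leaving out one with the smallest $|\delta_j|$ if $p$ is odd. Given $N$ and the pair sums, the pairs are independent beta-binomial variables under both laws. Each pair sum equals 2 with probability at least $c$.

For a pair with parameters $(a,b)$ and sum 2, the three probabilities satisfy

$$P_{20}+\frac{P_{11}}2=\frac a{a+b},\qquad P_{11}=\frac{2ab}{(a+b)^2}\cdot\frac{a+b}{a+b+1}.$$

Hence $(a,b)\in[\underline a,\bar a]^2$ is a Lipschitz function of these probabilities. The chain rule and Pinsker's inequality give $-EW_{\boldsymbol\delta}\ge c\|\boldsymbol\delta\|^2$. Letting $\boldsymbol\delta\to\mathbf 0$ gives the lower bound on $\mathbf H$.

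For bounded $\boldsymbol\delta$, (12) is now immediate. For large $\boldsymbol\delta$, the variable inside the positive part has mean at most $-c\|\boldsymbol\delta\|^2$. If $X$ is its centered version, the positive part is at most $|X|^6/(c\|\boldsymbol\delta\|^2)^5$, and (12) follows from the moment bound. ∎

The Hessian bound gives $\|\mathbf b_{kl}\|\le C\|\boldsymbol\alpha^{(k)}-\boldsymbol\alpha^{(l)}\|$. By Condition 3, these distances therefore diverge.

The next lemma describes the score of a test point. For a pair $(\boldsymbol\delta,\boldsymbol\delta^*)$, separate the large coordinates of the difference from the rest by setting

$$J=\{j:|\delta_j-\delta_j^*|>p^{-1/8}\},\qquad\mathbf v=\Pi_{J^c}(\boldsymbol\delta-\boldsymbol\delta^*). \tag{13}$$

When both vectors are bounded, $|J|=O(p^{1/4})$.

**Lemma 3.** *Uniformly over bounded $\boldsymbol\delta,\boldsymbol\delta^*$ with $\|\boldsymbol\delta^*\|_\infty\le p^{-1/4}$, the law of $W_{\boldsymbol\delta}-W_{\boldsymbol\delta^*}$ is within $o(1)$, in Wasserstein-1 distance, of the law of*

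$$Y+\|\mathbf v\|_{\mathbf H}Z-\tfrac12\|\mathbf v\|_{\mathbf H}^2-\mathbf v^T\mathbf H\boldsymbol\delta^*.$$

*Here $Y$ is independent of the standard normal $Z$, $Ee^Y=1$, and $Y=0$ if $J$ is empty.*

*Proof.* Let $\boldsymbol\delta^\circ=\Pi_{J^c}\boldsymbol\delta$ and $Y=\sum_{j\in J}\{g(y_j;\alpha_j+\delta_j)-g(y_j;\alpha_j)\}$. Then $e^Y$ is a likelihood ratio, so it has mean one. We have

$$W_{\boldsymbol\delta}-W_{\boldsymbol\delta^\circ}-Y=g(N;\alpha_++\delta_+^\circ)-g(N;\alpha_++\delta_+).$$

The two arguments differ by $O(p^{1/8})$, and between them $|g'|\le|g'(N;\alpha_+)|+O(p^{-1/2})$. The difference is therefore $o(1)$ in $L^1$.

For bounded $\mathbf h$ with $\|\mathbf h\|_\infty\to0$, Taylor's formula gives

$$W_{\mathbf h}=\mathbf h^T\mathbf s-\tfrac12\|\mathbf h\|_{\mathbf H}^2+o(1)\quad\text{in }L^1.$$

Indeed, the quadratic term has standard deviation $O(\|\mathbf h\|_4^2+h_+^2p^{-3/2})$, and the cubic term is $O(\|\mathbf h\|_3^3+|h_+|^3p^{-2})$. Apply this to $\boldsymbol\delta^\circ$ and $\boldsymbol\delta^*$. Since $\Pi_J\boldsymbol\delta^*=o(1)$, we have $\boldsymbol\delta^\circ=\boldsymbol\delta^*+\mathbf v+o(1)$. This yields the asserted expression with $\mathbf v^T\mathbf s$ in place of $\|\mathbf v\|_{\mathbf H}Z$.

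Let $\psi$ be the digamma function. Since $|\psi''|\le C/p^2$ on $[\alpha_+,\infty)$,

$$g'(N;\alpha_+)=\psi'(\alpha_++EN)(N-EN)+O(1/p)\quad\text{in }L^2.$$

Substitute this into $\mathbf v^T\mathbf s$ and delete the terms of $N-EN$ indexed by $J$. Since $v_+=O(\sqrt p)$, the change is $o(1)$ in $L^2$. What remains is a sum over $j\notin J$ of independent centered variables, and it is independent of $Y$. Its variance is $\|\mathbf v\|_{\mathbf H}^2+o(1)$. The third absolute moments sum to at most $C\sum_j(|v_j|+p^{-1/2})^3=o(1)$. Lyapunov's theorem and uniform integrability finish the proof. ∎

We turn to the training sample. Let $\boldsymbol\delta_B=\widehat{\boldsymbol\alpha}_B-\boldsymbol\alpha$, and from now on let $\boldsymbol\delta^*=\boldsymbol\delta_{S_k}$. Define $J_B$ and $\mathbf v_B$ by applying (13) to $(\boldsymbol\delta_B,\boldsymbol\delta^*)$. Both depend only on $\widehat{\boldsymbol\alpha}_B-\widehat{\boldsymbol\alpha}_{S_k}$ and not on $\boldsymbol\alpha$. Given constants $\varepsilon,R>0$, call $B$ *active* if $|B|\ge\varepsilon n$ and $\|\boldsymbol\delta_B\|\le R$.

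For $i\in S$ put $\mathbf s_i=\nabla\ell(\mathbf y_i;\boldsymbol\alpha)$. For $i\in S_k$ put $\xi_{ij}=g'(y_{ij};\alpha_j)/\sqrt{D_j}$. The matrix $\boldsymbol\Xi=(\xi_{ij})$ has independent, standardized, uniformly subexponential entries. Bars denote averages over a set of samples, and $\ell_B$ is the average of $\ell(\mathbf y_i;\cdot)$ over $B$. For $A\subset S_k$ let

$$\mathbf x(A)=\bar{\boldsymbol\xi}_A-\bar{\boldsymbol\xi}_{S_k}.$$

Let $U$ be the span of $\mathbf D^{-1/2}\mathbf 1$ and the $\mathbf D^{-1/2}\mathbf b_{kl}$, $l\ne k$, and let $\Pi_U$ be the orthogonal projection onto it. Then $\dim U\le K$, and for every vector $\mathbf e$,

$$\mathbf H\mathbf D^{-1/2}\mathbf e=\mathbf D^{1/2}\mathbf e+O(\|\Pi_U\mathbf e\|). \tag{14}$$

**Lemma 4.** *(a) For some $\varepsilon_0>0$, with probability tending to one, $\|\boldsymbol\delta_B\|^2\ge cn/|B|$ for all $B\subset S$ with $1\le|B|\le\varepsilon_0n$.*

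*(b) Let $A\subset S_k$ be nonrandom with $|A|\ge\varepsilon n$. Then $\|\boldsymbol\delta_A\|=O_P(1)$, $\|\boldsymbol\delta_A\|_\infty\le p^{-1/4}$ with probability tending to one, and*

$$\mathbf H\boldsymbol\delta_A=\mathbf D^{1/2}\bar{\boldsymbol\xi}_A+o_P(1),\qquad\boldsymbol\delta_A=\mathbf D^{-1/2}\bar{\boldsymbol\xi}_A+o_P(1).$$

*(c) Uniformly over all active $B\subset S$, we have $|B\setminus S_k|=o_P(n)$ and*

$$\mathbf D^{-1/2}\mathbf H\mathbf v_B=\Pi_{J_B^c}\{\mathbf x(B\cap S_k)+\mathbf z_B\}+o_P(1), \tag{15}$$

*where $\mathbf z_B\in U$ and both vectors in braces are $O_P(1)$.*

*(d) If a possibly random set $B$ differs from $S_k$ in $o_P(n/\Delta)$ elements, then $\boldsymbol\delta_B-\boldsymbol\delta^*=o_P(1)$.*

*Proof.* (a) Fix $B$, and let $G_j$ be the average of $g'(y_{ij};\alpha_j)$ over $B$. If coordinate $j$ of $\widehat{\boldsymbol\alpha}_B$ is interior, its score equation and (10) give $|G_j-\tau_B|\le C|\delta_{Bj}|$ for a number $\tau_B$ not depending on $j$. If it is on the boundary, then $|\delta_{Bj}|\ge c$. In all cases,

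$$\delta_{Bj}^2+\delta_{Bj'}^2\ge c\min\{1,(G_j-G_{j'})^2\}.$$

For $j\ne j'$, the difference $G_j-G_{j'}$ has variance at least $c/|B|$ and fourth central moment at most $C/|B|^2$. By the Paley–Zygmund inequality, its square exceeds $c/|B|$ with probability at least $c$, whatever its mean. Disjoint pairs are independent, so the claim fails for $B$ with probability at most $e^{-cp}$. For small $\varepsilon_0$ there are at most $e^{cp/2}$ sets to consider, which proves (a).

*Three estimates.* An $n\times p$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt n+\sqrt p)$ (Latała, 2005). The part of the centered score matrix that involves the totals has rank one and norm $O_P(\sqrt n)$. Therefore, uniformly over $A\subset S$,

$$\Big\|\sum_{i\in A}(\mathbf s_i-E\mathbf s_i)\Big\|\le O_P(1)\sqrt{p|A|}. \tag{16}$$

For $A\subset S_k$, the same bound holds for sums of the rows $\boldsymbol\xi_i$ and of the vectors $(g''(y_{ij};\alpha_j)+D_j)_j$.

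Next suppose that $|B|\ge\varepsilon n$, $|B\setminus S_k|=o(n)$, and $\boldsymbol\delta=\boldsymbol\delta_B$ is bounded. Let $J$ be any set with $|J|=o(p)$ outside which $|\delta_j|\le2p^{-1/8}$. For $j\notin J$ the score equation holds and reads

$$0=\bar s_{Bj}+\frac{\delta_j}{|B|}\sum_{i\in B}g''(y_{ij};\alpha_j)-\frac{\delta_+}{|B|}\sum_{i\in B}g''(N_i;\alpha_+)+O(\delta_j^2+1/p).$$

By the bound just stated, the first average is $-D_j+e_j+o(1)$ uniformly in $j$, with $\|\mathbf e\|=O_P(1)$. The second average is $-\iota+o_P(1/p)$, because $\sum_{i\in S_k}|g''(N_i;\alpha_+)+\iota|=O_P(p^{-1/2})$. Also, $\sum_{j\in J}\delta_j=o(\sqrt p)$ and $\Pi_J\mathbf H\Pi_{J^c}\boldsymbol\delta=o(1)$. Consequently,

$$\mathbf H\Pi_{J^c}\boldsymbol\delta_B=\Pi_{J^c}\bar{\mathbf s}_B+o_P(1). \tag{17}$$

Finally, optimality over the box gives $\delta_j\,\partial_j\ell_B(\widehat{\boldsymbol\alpha}_B)\ge0$ for every $j$. Suppose that $\boldsymbol\delta_B$ is bounded and that, in the DM model, every column has at least $c|B|$ nonzero counts in $B$. Then (10) implies

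$$|\delta_{Bj}|\le C|\bar s_{Bj}|+O(p^{-1/2})\quad\text{for all }j. \tag{18}$$

(b) Let $\Lambda=\sup_{\Omega}\|\nabla\ell_A-E\nabla\ell_A\|$. We claim that $\Lambda=O_P(1)$. This is clear in the Gaussian model. In the DM model, bound the supremum over $x$ of a centered average of $g'(\cdot;x)$ by its absolute value at the left endpoint plus the integral of its absolute derivative. The resulting $L^2$ bound is $O(n^{-1/2})$ for each coordinate and $O((np)^{-1/2})$ for the total, which proves the claim. By Lemma 2,

$$\ell_A(\boldsymbol\alpha+\boldsymbol\delta)-\ell_A(\boldsymbol\alpha)\le\Lambda\|\boldsymbol\delta\|-c\|\boldsymbol\delta\|^2, \tag{19}$$

so $\|\boldsymbol\delta_A\|=O_P(1)$.

Moment bounds give $\bar{\mathbf s}_A=\mathbf D^{1/2}\bar{\boldsymbol\xi}_A+o_P(1)$ and $\Pi_U\bar{\boldsymbol\xi}_A=o_P(1)$. They also show that $\|\bar{\boldsymbol\xi}_A\|_\infty$ and $\|\bar{\mathbf s}_A\|_\infty$ are $O_P(p^{-1/3})$. The column requirement for (18) holds by Hoeffding's inequality, and (18) gives the bound on $\|\boldsymbol\delta_A\|_\infty$. The two expansions follow from (17) with $J=\emptyset$ and from (14).

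(c) Let $\mathbf b_B=\sum_{l\ne k}w_l\mathbf b_{kl}$, where $w_l=|B\cap S_l|/|B|$. By (16), $\bar{\mathbf s}_B-\mathbf b_B=O_P(1)$. At most $CR^2$ coordinates of $\widehat{\boldsymbol\alpha}_B$ lie on the boundary, and in the DM model the coordinates of $\mathbf b_B$ are bounded. On the other coordinates $\nabla\ell_B(\widehat{\boldsymbol\alpha}_B)$ vanishes, so by the Hessian bound the restriction of $\bar{\mathbf s}_B$ to them has norm at most $CR$. Hence $\mathbf b_B=O_P(1)$, and Condition 3 forces $\sum_{l\ne k}w_l=o_P(1)$.

Now (17) applies with $J=J_B$. By (b), the vectors $\Pi_{J_B}\boldsymbol\delta^*$ and $\Pi_{J_B}\bar{\mathbf s}_{S_k}$ are $o_P(1)$. Therefore

$$\mathbf H\mathbf v_B=\Pi_{J_B^c}(\bar{\mathbf s}_B-\bar{\mathbf s}_{S_k})+o_P(1). \tag{20}$$

With $A=B\cap S_k$, (16) gives $\bar{\mathbf s}_B=\bar{\mathbf s}_A+\mathbf b_B+o_P(1)$ and $\mathbf x(A)=O_P(1)$. Furthermore, $\bar{\mathbf s}_A-\bar{\mathbf s}_{S_k}-\mathbf D^{1/2}\mathbf x(A)$ is a multiple of $\mathbf 1$. Its coefficient is $O_P(p^{-1/2})$, since $\sum_{i\in S_k}|g'(N_i;\alpha_+)|=O_P(\sqrt p)$. This proves (15).

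(d) By (16) and $\|\mathbf b_{kl}\|\le C\Delta$, the sums of $\mathbf s_i$ over $B\setminus S_k$ and over $S_k\setminus B$ are $o_P(n)$. Thus $\bar{\mathbf s}_B=\bar{\mathbf s}_{S_k}+o_P(1)$. By the Hessian bound, replacing $S_k$ by $B$ changes the left side of (19) by $o_P(1)(\|\boldsymbol\delta\|+\|\boldsymbol\delta\|^2)$. So $\boldsymbol\delta_B=O_P(1)$. Then (20) gives $\mathbf v_B=o_P(1)$. The set $B$ inherits the column requirement from $S_k$, so (18) gives $\Pi_{J_B}\boldsymbol\delta_B=o_P(1)$. Together these prove (d). ∎

We record two consequences of (15). Since $\mathbf H^{-1}\succeq\mathbf D^{-1}$,

$$\|\mathbf v_B\|_{\mathbf H}\ge\|\Pi_{J_B^c}\{\mathbf x(B\cap S_k)+\mathbf z_B\}\|-o_P(1). \tag{21}$$

If $\mathbf e=O_P(1)$ and both $\Pi_U\mathbf e$ and $\Pi_{J_B}\mathbf e$ are $o_P(1)$, then (14) and (15) give

$$\mathbf v_B^T\mathbf D^{1/2}\mathbf e=\mathbf x(B\cap S_k)^T\mathbf e+o_P(1). \tag{22}$$

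The next lemma reduces all three theorems to two properties of the vectors $\mathbf v_B$. Write $t_B=|B\cap S_k|/m$.

**Lemma 5.** *Let the list be independent of the test samples given the parameters, and let $\rho>0$. Suppose that for every $k$, $\varepsilon$, and $R$, uniformly over the active blocks occurring in $\mathcal L$,*

$$\|\mathbf v_B\|_{\mathbf H}^2\ge\rho\,\frac8\pi\,\frac{1-t_B}{t_B}-o_P(1),\qquad\mathbf v_B^T\mathbf D^{1/2}\bar{\boldsymbol\xi}_{S_k}=o_P(1). \tag{23}$$

*Then, uniformly over $\mathcal L$,*

$$\mathrm{CV}(\mathcal P)-\mathrm{CV}(\mathcal P^*)\ge-C\,\mathrm{err}(\mathcal P)-o_P(1). \tag{24}$$

*If $\rho>1$, the conclusions of Theorem 1(a) hold.*

*Proof.* Condition on everything except the test samples, and let $V_B=W_{\boldsymbol\delta_B}-W_{\boldsymbol\delta^*}$. At a test point from cluster $k$, the best log-likelihood under $\mathcal P$ exceeds that under $\mathcal P^*$ by at most $\max_{B\in\mathcal P}V_B$. We bound this maximum by (6). Fix $\varepsilon\le\varepsilon_0$ and take $R=\varepsilon^{-1/2}$.

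By (12) and Lemma 4(a), the blocks with $|B|<\varepsilon n$ contribute at most $C_r\sum(|B|/n)^2\le C_r\varepsilon$ to the $L^r$ norm of the sum in (6). There are at most $1/\varepsilon$ other blocks. The inactive ones among them contribute at most $C_r/(\varepsilon R^4)=C_r\varepsilon$.

For an active block, Lemma 4(b) and (23) give $\mathbf v_B^T\mathbf H\boldsymbol\delta^*=o_P(1)$. Lemmas 3 and 1 then yield

$$E(V_B+4/\pi)_+\le\frac4\pi\,\kappa(t_B)+o_P(1),\qquad\kappa(t)=\frac t{t+\rho(1-t)}.$$

The sum in (6) has bounded moments of every order. Its average over $T_k$ therefore deviates from its mean by a fixed amount with probability $O(p^{-r/2})$, for every $r$. A union bound over the polynomially many partitions gives

$$\mathrm{CV}(\mathcal P)-\mathrm{CV}(\mathcal P^*)\ge\frac4\pi\sum_k\frac{|T_k|}{|T|}\Big\{1-\sum_{B\text{ active for }k}\kappa(t_B)\Big\}-C\varepsilon-o_P(1). \tag{25}$$

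The block matched with $S_k$ in the definition of err has $\kappa\le1$. The other blocks have $\sum t_B\le n\,\mathrm{err}(\mathcal P)/n_k$, and $\kappa(t)\le t/\min(\rho,1)$. Since $\varepsilon$ is arbitrary, (24) follows.

Now let $\rho>1$, and let $t^{(k)}$ be the largest $t_B$ among the blocks active for $k$, or zero if there are none. Since $\sum_Bt_B\le1$, the braces in (25) are at least

$$1-\frac1{1+(\rho-1)(1-t^{(k)})}\ge\frac{\rho-1}\rho(1-t^{(k)}).$$

For large $p$ no block is active for two clusters, because the distances between their parameters diverge. Hence $\mathrm{err}(\mathcal P)\le\sum_k(1-t^{(k)})$, which proves (7).

Finally, let $\mathcal P_0$ attain the minimum in (8), and let $B$ be its block matched with $S_k$. Lemmas 4(d) and 2 give $E|V_B|=o_P(1)$. By (12) and Lemma 4(b) for cluster $l$, we also have $E(V_{S_l})_+=o_P(1)$ for $l\ne k$. Therefore

$$\mathrm{CV}(\widehat{\mathcal P})\le\mathrm{CV}(\mathcal P_0)\le\mathrm{CV}(\mathcal P^*)+o_P(1),$$

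and (7) gives $\mathrm{err}(\widehat{\mathcal P})=o_P(1)$. ∎

The last lemma limits how small an algorithm can make $\mathbf x(A)$. Its Gaussian step is the comparison used for the Hopfield model by Stojnic (2013). The passage to other distributions uses the Lindeberg method, as in Chatterjee (2006) and Oymak and Tropp (2018).

**Lemma 6.** *Let $\mathcal A$ be a nonrandom family of subsets of $S_k$ with $t=|A|/m\ge\varepsilon$. Put $\omega=0$ if $\log|\mathcal A|=o(n)$, and $\omega=\sqrt{2/\pi}$ otherwise. Uniformly over $A\in\mathcal A$, bounded $\mathbf z\in U$, and $|J|=O(p^{1/4})$,*

$$\|\Pi_{J^c}\{\mathbf x(A)+\mathbf z\}\|\ge\left(\sqrt{\frac pm}-\omega\right)\sqrt{\frac{1-t}t}-o_P(1).$$

*Proof.* The bound is arbitrarily small for $t$ near one, so we may assume that $t$ is bounded away from one. The unit vector $\mathbf a_A=(\mathbf 1_A-t\mathbf 1)/\sqrt{mt(1-t)}$ then has entries $O(p^{-1/2})$, and

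$$\mathbf x(A)=\sqrt{\frac{1-t}{mt}}\,\boldsymbol\Xi^T\mathbf a_A.$$

Let $\mathbf g\in\mathbb R^p$ and $\mathbf h\in\mathbb R^m$ be independent standard normal vectors. We first show that

$$E\max_{A}\mathbf h^T\mathbf a_A\le\{\omega+o(1)\}\sqrt m. \tag{26}$$

For $\omega=0$, use the bound $\sqrt{2\log|\mathcal A|}$. Otherwise put $x=\Phi^{-1}(1-t)$. The uniform law of large numbers gives

$$\sum_{i\in A}h_i\le\sum_{i\in S_k}(h_i-x)_++xtm=m\varphi(x)+o(m),$$

where the supremum of the remainder over $t$ is $o(m)$ in $L^1$. Enclosing the square $[-|x|,|x|]^2$ in a disk gives $\{2\Phi(x)-1\}^2\le1-e^{-x^2}$, that is, $\varphi(x)^2\le(2/\pi)t(1-t)$. This proves (26).

Fix a large integer $M$. Let $\mathcal U$ consist of the vectors $\mathbf w/\|\mathbf w\|$ with $\|\mathbf w\|\ge\sqrt p/2$ and entries $w_j\in M^{-1}\mathbb Z\cap[-M,M]$. This set is symmetric, has $e^{O(p)}$ elements, and its members have entries $O(p^{-1/2})$. Rounding $\mathbf g$ shows that $E\max_{\mathcal U}\mathbf u^T\mathbf g\ge(1-\eta_M)\sqrt p$ for large $p$, where $\eta_M\to0$ as $M\to\infty$.

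For bounded $\mathbf x$ and $\mathbf u\in\mathcal U$, we have $\|\Pi_{J^c}\mathbf x\|\ge\mathbf u^T\mathbf x-o(1)$. Rescale $\mathbf z$ and take a finite net in a ball of $U$. It then suffices to show, for each nonrandom $\mathbf z$, that

$$\Psi(\boldsymbol\Xi):=\min_A\max_{\mathbf u\in\mathcal U}\mathbf u^T(\boldsymbol\Xi^T\mathbf a_A+\sqrt m\,\mathbf z)\ge(1-\eta_M)\sqrt p-\omega\sqrt m-o_P(\sqrt p).$$

The function $\Psi$ is $O(1/p)$-Lipschitz in each entry. By the Efron–Stein inequality its variance is $O(1)$, so only its mean matters.

Replace the minimum and maximum by their log-sum-exp versions at inverse temperature $\beta$. This changes $\Psi$ by $O(p/\beta)$, and the third derivative of the result in any one entry is $O(\beta^2p^{-3})$. Exchanging the entries one at a time for standard normal variables changes the smoothed mean by $O(\beta^2/p)$ in total. With $\beta=p^{2/3}$, both errors are $O(p^{1/3})$.

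For a standard normal matrix, the inequality of Gordon (1985) states that this expected min–max over unit vectors does not increase when $\mathbf u^T\boldsymbol\Xi^T\mathbf a_A$ is replaced by $\mathbf u^T\mathbf g+\mathbf h^T\mathbf a_A$. Thus

$$E\Psi\ge E\max_{\mathcal U}\mathbf u^T(\mathbf g+\sqrt m\,\mathbf z)-E\max_A\mathbf h^T\mathbf a_A-O(p^{1/3}).$$

The first term is convex and even in $\mathbf z$, so it is smallest at $\mathbf z=\mathbf 0$. Now apply (26) and let $M\to\infty$. ∎

### A.3 Proof of Theorem 1

We verify (23) for any $\rho>0$ with $8\rho/\pi<\min_k\liminf\gamma_k$. Let $\mathcal A$ consist of the sets $B\cap S_k$, $B\in\mathcal B$, of size at least $\varepsilon n/2$. The first part of (23) follows from Lemma 4(c), (21), and Lemma 6 with $\omega=0$.

For the second part, apply (22) with $\mathbf e=\bar{\boldsymbol\xi}_{S_k}$. It remains to show that

$$\max_{A\in\mathcal A}|\mathbf x(A)^T\bar{\boldsymbol\xi}_{S_k}|=o_P(1).$$

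Fix $A$, and put $X_j=\sqrt m\,x_j(A)$ and $Y_j=\sqrt m\,\bar\xi_{S_k,j}$. These pairs are independent over $j$, and $EX_jY_j=0$. By Bernstein's inequality, both variables have tails bounded by $2\exp\{-c\min(u^2,u\sqrt m)\}$.

Clip $Y_j$ to $[-\sqrt m,\sqrt m]$. With probability tending to one this changes no $Y_j$, and that event does not depend on $A$. After clipping, $EX_jY_j=o(1)$ and $P(|X_jY_j|>u)\le4e^{-cu}$. To see the latter, note that for $u\le m$ one factor must exceed $\sqrt u$ in absolute value, while for $u>m$ we must have $|X_j|>u/\sqrt m$. Bernstein's inequality now shows that $|m^{-1}\sum_jX_jY_j|$ exceeds any fixed positive level with probability at most $2e^{-cp}$. A union bound over the $e^{o(n)}$ sets proves (23), and Lemma 5 gives (a).

For (b), let $A_1,A_2$ be the two parts of $S_k$. By Lemma 4(b) and the law of large numbers,

$$\|\boldsymbol\delta_{A_h}\|_{\mathbf H}^2=2\gamma_k+o_P(1),\qquad\boldsymbol\delta_{A_1}^T\mathbf H\boldsymbol\delta_{A_2}=o_P(1),\qquad\|\boldsymbol\delta^*\|_{\mathbf H}^2=\gamma_k+o_P(1).$$

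Lemma 3 applies to any two of these three vectors, with $J$ empty. It gives $EV_{A_h}=-\gamma_k/2+o_P(1)$, and it shows that $V_{A_1}-V_{A_2}$ is within $o_P(1)$ of $N(0,4\gamma_k)$ in Wasserstein distance. Hence

$$E\max(V_{A_1},V_{A_2})=\tfrac12E(V_{A_1}+V_{A_2})+\tfrac12E|V_{A_1}-V_{A_2}|=-\frac{\gamma_k}2+\sqrt{\frac{2\gamma_k}\pi}+o_P(1).$$

By (12), blocks from a cluster other than that of the test point contribute $o_P(1)$ under both $\mathcal P^*$ and $\mathcal P^\dagger$. Averaging over $T$ gives (9).

The main term in (9) is negative and bounded away from zero. If $\mathcal P^\dagger\in\mathcal L$, then $\mathrm{CV}(\widehat{\mathcal P})\le\mathrm{CV}(\mathcal P^\dagger)$, and (24) bounds $\mathrm{err}(\widehat{\mathcal P})$ from below. ∎

### A.4 Proof of Theorem 2

Since $\sqrt{18/\pi}-\sqrt{2/\pi}=\sqrt{8/\pi}$, the first part of (23) holds with some $\rho>1$. This follows from (21) and Lemma 6, applied to all subsets of $S_k$ of size at least $\varepsilon n/2$.

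For the second part we integrate by parts in the parameter, as in the proof of the van Trees inequality (Gill and Levit, 1995). Let $\mathbf G(\boldsymbol\alpha)=\mathbf D^{1/2}\bar{\boldsymbol\xi}_{S_k}$, whose coordinates are $m^{-1}\sum_{i\in S_k}g'(y_{ij};\alpha_j)$. Then $m\mathbf G$ is the gradient in $\boldsymbol\alpha^{(k)}$ of the joint log-density of the training samples, which in the DM model is given by (1). The Jacobian of $\mathbf G$ has bounded operator norm.

Fix $R'>0$. List as $\mathbf v_1,\dots,\mathbf v_M$ the zero vector and all vectors $\pm\mathbf v_B$ of norm at most $R'$, where $B$ ranges over the blocks occurring in $\mathcal L$. These vectors are functions of the training samples alone, and $\log M=O(\log n)$. Put

$$X_l=\mathbf v_l^T\mathbf G(\boldsymbol\alpha),\qquad w_l=\frac{e^{\sqrt nX_l}}{\sum_he^{\sqrt nX_h}}.$$

Let $\partial_l$ denote the derivative in $\boldsymbol\alpha^{(k)}$ along $\mathbf v_l$. Then $|\partial_lw_l|\le C\sqrt n\,R'^2w_l$.

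For fixed training data, the product of $w_l$, $\nu$, and the joint density is compactly supported in the parameters. Its derivative $\partial_l$ therefore integrates to zero. Summing over $l$ and integrating over the data gives

$$m\,E\sum_lw_lX_l\le C\sqrt n\,R'^2+R'\int\|\nabla\nu\|=o(n).$$

The entropy of $(w_l)$ is at most $\log M$, so

$$0\le\max_lX_l\le\sum_lw_lX_l+\frac{\log M}{\sqrt n}.$$

The list is symmetric, and hence $E\max_l|X_l|\to0$. Active blocks satisfy $\|\mathbf v_B\|\le R+\|\boldsymbol\delta^*\|=O_P(1)$, and $R'$ is arbitrary. This proves the second part of (23), and Lemma 5 completes the proof. ∎

### A.5 Proof of Theorem 3

Write $A'=A\cap S'$ for any set $A$. The set $S'$ is independent of the samples and has size of order $p$ with probability tending to one. So Lemmas 4 and 5 apply with $S'$ as the training set, and $\mathbf v_B$ now refers to the refit on $B'$.

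For each partition in $\mathcal L$, the variances of the sizes $|(B\cap S_k)'|$ sum to at most $\vartheta n=O(p)$. By Chebyshev's inequality, all these sizes are within $o_P(p)$ of their means, uniformly over $\mathcal L$. Passing to $S'$ therefore changes each $t_B$ and each $\mathrm{err}(\mathcal P)$ by $o_P(1)$. By Markov's inequality, it also preserves (8).

It remains to verify (23) on $S'$. Only $O(\sqrt p)$ sets $A=B\cap S_k$ are relevant, namely those with $|A|\ge\varepsilon n/2$. We add $S_k$ to them. Let $\boldsymbol\Xi$ be the matrix for all of $S_k$, and condition on the parameters and training samples. By Latała's bound and Markov's inequality, we may assume that

$$\|\boldsymbol\Xi\|_{\mathrm{op}}^2\le Cn,\qquad\sum_{i,j}\xi_{ij}^4\le Cnp,\qquad\sum_i\big|\|\boldsymbol\xi_i\|^2-p\big|=o(np).$$

In particular, every relevant $\bar{\boldsymbol\xi}_A$ is bounded. Let $\zeta_i=I(i\in S')$ and

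$$\mathbf e_A=\frac1{\vartheta|A|}\sum_{i\in A}(\zeta_i-\vartheta)\boldsymbol\xi_i,\qquad\mathbf e=\mathbf e_{S_k},\qquad t=\frac{|A|}{n_k}.$$

The conditional means of $\|\mathbf e_A\|^2$, $\mathbf e_A^T\mathbf e$, and $\|\mathbf e\|^2$ are $\gamma_k/t$, $\gamma_k$, and $\gamma_k$, up to $o(1)$. Their variances are at most

$$Cp^{-4}\Big(\vartheta^2\|\boldsymbol\Xi\boldsymbol\Xi^T\|_F^2+\vartheta\sum_i\|\boldsymbol\xi_i\|^4\Big)=O(1/p).$$

For any $\mathbf u$ not depending on $S'$, we have $E(\mathbf u^T\mathbf e_A)^2\le C\|\mathbf u\|^2/p$. In addition,

$$E\|\mathbf e_A\|_4^4\le Cp^{-4}\sum_j\Big\{\Big(\vartheta\sum_i\xi_{ij}^2\Big)^2+\vartheta\sum_i\xi_{ij}^4\Big\}=O(1/p).$$

A union bound over the $O(\sqrt p)$ sets now shows that, uniformly,

$$\|\mathbf e_A-\mathbf e\|^2=\gamma_k\frac{1-t}t+o_P(1),\qquad(\mathbf e_A-\mathbf e)^T\mathbf e=o_P(1).$$

It also shows that the projections of $\mathbf e_A$ and $\mathbf e$ on $U$, and their inner products with $\mathbf x(A)$, are $o_P(1)$. Finally, $\max_A\|\mathbf e_A\|_4^4\le p^{-1/3}$ with probability tending to one. Hence $\|\Pi_J\mathbf e_A\|^4\le|J|p^{-1/3}\to0$ whenever $|J|=O(p^{1/4})$.

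Since $\bar{\boldsymbol\xi}_{A'}=\bar{\boldsymbol\xi}_A+\mathbf e_A+o_P(1)$, the contrast on the subsample is

$$\bar{\boldsymbol\xi}_{A'}-\bar{\boldsymbol\xi}_{S_k'}=\mathbf x(A)+(\mathbf e_A-\mathbf e)+o_P(1).$$

Insert this in (21) and expand the square. The cross terms are $o_P(1)$, so

$$\|\mathbf v_B\|_{\mathbf H}^2\ge\gamma_k\frac{1-t}t-o_P(1).$$

By (22), $\mathbf v_B^T\mathbf D^{1/2}\mathbf e=o_P(1)$. Therefore

$$\mathbf v_B^T\mathbf D^{1/2}\bar{\boldsymbol\xi}_{S_k'}=\mathbf v_B^T\mathbf D^{1/2}\bar{\boldsymbol\xi}_{S_k}+o_P(1).$$

If $p/n\to0$, the right side is $o_P(1)$ because $\|\bar{\boldsymbol\xi}_{S_k}\|=O_P(\sqrt{p/n})$. Under Condition 5, it is $o_P(1)$ by the integration by parts in Section A.4, applied conditionally on $S'$. That argument does not use $n\asymp p$.

Thus (23) holds on $S'$ whenever $0<8\rho/\pi<\min_k\liminf\gamma_k$, and Lemma 5 gives (a). In (b) we have $\vartheta\to0$, so $p/|S_k'|=\gamma_k+o_P(1)$ and every $\gamma_l$ is bounded away from zero. The two parts of $S_k$ remain asymptotically equal in $S'$. The proof of Theorem 1(b) then applies on $S'$. ∎
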